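\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{[}{]}{,}{a}{}{;}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nn}[1]{\Vert #1\Vert_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\allowdisplaybreaks

\begin{document}

\title{\bf The Risk of LASSO Isotone:\\ Positive Dependence as a Second Penalty}
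\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO Isotone (LISO) estimator of Fang and Meinshausen fits an additive model with increasing components under a total variation penalty. Its authors asked whether it obeys oracle inequalities like those of the LASSO, and what decides its success. We determine its worst case risk over sparse models, up to logarithmic factors, for every covariate distribution that satisfies standard eigenvalue conditions. The answer reverses the usual picture. With many independent covariates, no tuning parameter improves on the slow rate $n^{-1/2}$, even when a single covariate is relevant, and the Adaptive LISO does not repair this. With positively dependent covariates, a penalty far below the noise level gives the minimax rate $n^{-2/3}$. For a Gaussian copula with common correlation $\rho$, the rate is $\min\{n^{-1/2},(\rho n^2)^{-1/3}\}$. For fixed $\rho$, the estimator remains consistent with no penalty at all until the number of covariates reaches $n^{1/(1-\rho)}$, and this exponent is exact.
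\end{abstract}

\section{Introduction}

In many regression problems we know the direction in which each covariate acts, but not the shape of its effect. The additive isotonic model of \citet{bacchetti} uses just this information. For $n$ independent pairs $(X_i,Y_i)$ in $\R^p\times\R$, it takes
\[
Y_i=f^*(X_i)+\eps_i,\qquad f^*(x)=c+\sum_{j=1}^p f^*_j(x^{(j)}),
\]
with every $f^*_j$ increasing. For fixed $p$, and under regularity conditions, \citet{mammenyu} showed that least squares estimates each component as well as if the others were known.

For large $p$, with only $s$ relevant covariates, \citet{liso} added a penalty on the total variation of the components. This gives the LISO, and a reweighted second stage gives the Adaptive LISO. They supported both by simulations, and closed with two questions. The first was which criteria decide the success of the LISO, and whether oracle results hold for it as for the LASSO. The second was whether reweighting can take the place of a group LASSO penalty in nonparametric problems.

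Later theory has largely gone around these questions. For a total variation penalty alone, the known guarantee in high dimensions is the slow rate $s\sqrt{\log(np)/n}$ \citep{flam}. The bounds of order $n^{-2/3}$ in \citet{sadhanala} grow polynomially with $p$. Fast rates in high dimensions have come from estimators with two penalties, one on the roughness of each component and one on its $L_2$ norm \citep{meier,ky,rwy}. For components of bounded variation, \citet{tanzhang} obtain the rate $s(n^{-2/3}+\log(p)/n)$ in this way. Results of this kind rest on compatibility conditions, which limit the dependence between covariates. \citet{engebretsen} survey the methods available for monotone components.

In this paper we answer the first question, and we answer the second for the Adaptive LISO. We introduce an effective number of covariates, and prove that it determines the risk of the LISO from above and from below. Independent covariates turn out to be a worst case. Positive dependence between the irrelevant covariates, even if weak, does the work of the missing $L_2$ penalty and makes the LISO rate optimal up to a logarithm. We know of no earlier result that gives either the fast rate or its impossibility for this estimator in high dimensions.

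The closest work is that of \citet{meinshausen} and \citet{slawski}. They showed that in a linear model with positively correlated covariates, sign constraints can replace the LASSO penalty. Our effective number of covariates is modelled on their positive eigenvalue conditions. Those conditions do not carry over directly, because a step near the end of a covariate's range may be almost uncorrelated with all other covariates. In the LISO the penalty controls such steps and the dependence controls the rest, and the rates come from this division of labour. Our upper bound also uses a projection argument in the manner of \citet{dalalyan}. The separate treatment of small and large tuning parameters in our lower bound parallels that of \citet{bellec} for the linear LASSO.

Section~\ref{sec:setup} gives the definitions, and section~\ref{sec:risk} the risk bounds, with examples. In section~\ref{sec:variants} we turn to the Adaptive LISO and to the unpenalised estimator. All proofs are in the appendix.

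\section{The LISO and the Effective Number of Covariates}\label{sec:setup}

Let the $X_i$ be independent copies of a vector $X$ with continuous marginals. The fitted values of the LISO depend on the covariates only through their ranks, so we take each marginal to be uniform on $[0,1]$. The errors are independent of the covariates and, after rescaling, independent $N(0,1)$. Throughout, $n\ge3$ and
\[
L=\log(np).
\]
We identify a function with its vector of values at the sample. We write $\ip{v}{w}=n^{-1}\sum_iv_iw_i$, with norm $\nn{\cdot}$, and $|\cdot|$ for the Euclidean norm.

Let $\F$ be the set of functions $f=c+\sum_jf_j$ on $[0,1]^p$ with increasing components. Put $\Delta(f_j)=f_j(1)-f_j(0)$ and $\Delta(f)=\sum_j\Delta(f_j)$.

\begin{definition}
For $\lambda\ge0$, a LISO solution $\fh$ is a minimiser over $\F$ of
\begin{equation}
\tfrac12\nn{Y-f}^2+\lambda\Delta(f).\label{eq:liso}
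\end{equation}
Its risk is $R(\lambda,f^*)=\E\nn{\fh-f^*}^2$.
\end{definition}

The fitted values are unique, so the risk is well defined. The tuning parameter of \citet{liso} is $n$ times ours.

Let $S$ be a set of $s\ge1$ covariates, unknown to the estimator. Write $\F(S)$ for the members of $\F$ that involve only these covariates, and $\F_1(S)$ for those that also have $\Delta(f_k)\le1$ for every $k$. Our object of study is the worst case risk under the best tuning,
\[
R^*(S)=\inf_{\lambda\ge0}\ \sup_{f^*\in\F_1(S)}R(\lambda,f^*).
\]

A \emph{step} is a pair $a=(j,x)$ with $0<x<1$. Its indicator is $I_a=I\{X^{(j)}>x\}$, with standard deviation $\tau_a=\sqrt{x(1-x)}$. We call the step \emph{irrelevant} if $j\notin S$. For a finite combination $f=\sum_a\beta_aI_a$ with $\beta_a\ge0$, we have $\Delta(f)=\sum_a\beta_a$, and we put
\[
J(f)=\sum_a\beta_a\tau_a,\qquad d_S(f)^2=\inf_{g\in\mathcal{H}_S}\E\,(f(X)-g(X))^2 .
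\]
Here $\mathcal{H}_S$ is the space of additive functions of the covariates in $S$, with square integrable components. It includes the constants.

\begin{definition}\label{def:D}
For $u>0$, the \emph{effective number of covariates} at level $u$ is
\[
D_u(S)=\sup\frac{J(f)^2}{d_S(f)^2}.
\]
The supremum is over all nonzero, nonnegative combinations $f$ of irrelevant steps with $J(f)\ge u\Delta(f)$. It is zero if there are none, as happens for $u>1/2$.
\end{definition}

The constraint says that the steps of $f$ have standard deviation at least $u$ on average. For independent covariates, $D_u(S)$ is $p-s$ up to a logarithm. If the covariates move together, a sum of many increasing steps has a large variance, and $D_u(S)$ can stay bounded however large $p$ is.

\section{Risk of the LISO}\label{sec:risk}

\subsection{An oracle inequality}

The upper bound needs no condition on the joint distribution of the covariates, and the model need not be correct.

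\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $f^*$ be any square integrable function, let $u\ge\sqrt{L/n}$ and $D_u(S)\le D<\infty$, and suppose that
\begin{equation}
\lambda\ge C\left(u\sqrt{\frac Ln}+\frac{L\sqrt D}{n}\right).\label{eq:lambda}
\end{equation}
Then
\[
R(\lambda,f^*)\le\inf_{f\in\F(S)}\Big\{\E\,(f(X)-f^*(X))^2+4\lambda\Delta(f)\Big\}+\frac Cn\left(1+\frac s{u^2}+LD\right).
\]
\end{theorem}

The choice $u=1$, $D=0$ gives the usual tuning $\lambda\asymp\sqrt{L/n}$ and the slow rate. Smaller values of $u$ reduce the shrinkage, at a price measured by $D_u(S)$.

\subsection{A matching lower bound}

For the converse we assume that, for some $\kappa\in(0,1]$ and all square integrable $f_j=f_j(X^{(j)})$,
\begin{equation}
\Var\sum_{j=1}^pf_j\ge\kappa\sum_{j=1}^p\Var f_j,\qquad
\Var\sum_{k\in S}f_k\le\frac1\kappa\sum_{k\in S}\Var f_k.\label{eq:eigen}
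\end{equation}
The first inequality is the usual eigenvalue condition for additive models. The second concerns only the relevant covariates, and is automatic if $s\le1/\kappa$.

We say that $X$ has a Gaussian copula with correlation matrix $\Sigma$ if $X^{(j)}=\Phi(Z_j)$ with $Z\sim N(0,\Sigma)$. \citet{guozhang} prove that the ratio of $\Var\sum f_j$ to $\sum\Var f_j$ then lies between the extreme eigenvalues of $\Sigma$. Hence \eqref{eq:eigen} holds if $\Sigma\succeq\kappa I$ and $\Sigma_{SS}\preceq\kappa^{-1}I$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\kappa$, such that if \eqref{eq:eigen} holds and $sL\le cn^{1/3}$, then
\[
\frac{c\,\Psi}{L}\le R^*(S)\le CL\,\Psi,\qquad\text{where}\quad
\Psi=\inf_{n^{-1/6}\le u\le1}\left\{\frac{su}{\sqrt n}+\frac{D_u(S)}n\right\}.
\]
Under the same conditions, every estimator has worst case risk at least $csn^{-2/3}$ over $\F_1(S)$.
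\end{theorem}

\begin{remark}
We always have $sn^{-2/3}\le\Psi\le sn^{-1/2}$. The theorem places each individual design between these two rates. Up to logarithms, the LISO is rate optimal exactly when the effective number of covariates is at most $sn^{1/3}$ at a level $u$ of about $n^{-1/6}$.
\end{remark}

\begin{remark}
Two simple functions drive the lower bound. If $\lambda$ is large, the LISO flattens a jump placed near the end of a covariate's range. If $\lambda$ is small and $f^*=0$, it fits the noise with irrelevant steps.
\end{remark}

\subsection{Examples}

Write $A\approx B$ if $A/B$ and $B/A$ are at most a constant times $L^2$. We begin with weak dependence.

\begin{corollary}\label{cor:weak}
In the setting of Theorem~\ref{thm:main}, suppose that the second inequality in \eqref{eq:eigen} also holds for sums over all $p$ covariates. Then
\[
R^*(S)\approx\min\left\{\frac s{\sqrt n},\ \frac s{n^{2/3}}+\frac pn\right\}.
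\]
\end{corollary}

This covers independent covariates and the Gaussian copula with $\Sigma_{jk}=2^{-|j-k|}$, which are the two designs in the comparison studies of \citet{liso}. Once $p\ge s\sqrt n$, the slow rate is the true worst case rate on both.

Next, say that the irrelevant covariates are \emph{positively dependent with constant} $\nu>0$ if every nonnegative combination $f=\sum_a\beta_aI_a$ of irrelevant steps satisfies
\begin{equation}
d_S(f)^2\ge\nu\Big(\sum_a\beta_a\tau_a^2\Big)^2.\label{eq:pos}
\end{equation}
Since $d_S(f)^2\ge\E\Var(f\mid X^{(S)})$, it is enough that $\E\Cov(I_a,I_b\mid X^{(S)})\ge\nu\tau_a^2\tau_b^2$ for all irrelevant $a,b$. This is a conditional form of positive quadrant dependence.

\begin{corollary}\label{cor:pos}
If \eqref{eq:pos} holds and $s^3L\le n$, then with a universal constant,
\[
R^*(S)\le Cs\left(1+\frac1{s\nu}\right)^{1/3}\left(\frac Ln\right)^{2/3}.
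\]
For a Gaussian copula, \eqref{eq:pos} holds with $\nu=\min_\pi\Var(\sum_{j\notin S}\pi_jZ_j\mid Z_S)$, the minimum being over probability vectors $\pi$.
\end{corollary}

For instance, let $Z_j=b_jW+(1-b_j^2)^{1/2}G_j$, with $W$ and the $G_j$ independent standard normal and $0<b_j<1$. Then
\begin{equation}
\nu\ge\min_jb_j^2\,\Var(W\mid Z_S)=\frac{\min_jb_j^2}{1+\sum_{k\in S}b_k^2/(1-b_k^2)}.\label{eq:factor}
\end{equation}
If the loadings stay away from $0$ and $1$, the LISO attains $s(L/n)^{2/3}$. This is the minimax rate up to the factor $L^{2/3}$. The tuning parameter that achieves it is of order $(L/n)^{2/3}$, far below the level $\sqrt{L/n}$ that suppresses the noise.

The passage between the two regimes can be described completely.

\begin{corollary}\label{cor:equi}
Let $X$ have a Gaussian copula with all correlations equal to $\rho\in[0,1/2]$, which may depend on $n$. Let $s$ be fixed, $p-s\ge\sqrt n$ and $L=o(n^{1/3})$. Then for large $n$,
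\[
R^*(S)\approx\min\left\{n^{-1/2},\ (\rho n^2)^{-1/3}\right\}.
\]
\end{corollary}

So correlation begins to help at about $\rho=n^{-1/2}$, the sampling error of a single correlation coefficient.

\begin{remark}
Here is an informal account of the exponent, with $s=1$ and logarithms ignored. The inner product of the noise with the step $a$ is about $\tau_a/\sqrt n$. The penalty charges $\lambda$ for this step. Under \eqref{eq:pos}, the squared error in effect makes a further charge $\mu\tau_a^2$, at a cost of $\mu^2/\nu$ in risk. Since $\lambda+\mu\tau_a^2\ge2\tau_a\sqrt{\lambda\mu}$, the two charges cover the noise at every step once $\lambda\mu=1/n$. Minimising $\lambda+\mu^2/\nu$ gives $(\nu n^2)^{-1/3}$.
\end{remark}

\section{Variants of the estimator}\label{sec:variants}

\subsection{Adaptive LISO}

The Adaptive LISO refits with the weights $1/\Delta(\fh_k)$ from a first fit. A covariate whose first fit is constant is therefore lost, however many further stages are run. One might hope to avoid this by taking $\lambda$ very small in the first stage. The next theorem shows that no choice of $\lambda$ does so.

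\begin{theorem}\label{thm:adaptive}
There are universal constants $c,c',C>0$ with the following property. Let the covariates be independent, with $p\ge s+Cn$, and let
\[
f^*=\sum_{k\in S}I\{X^{(k)}>1-c'/\sqrt n\}.
\]
For every $\lambda>0$ and $k\in S$, with probability at least $c$, all LISO solutions have $\Delta(\fh_k)=0$. Moreover, any estimate $\widetilde f$ that is a function only of the covariates selected by the LISO satisfies, at a new observation $X$,
\[
\E\,(\widetilde f(X)-f^*(X))^2\ge\frac{cs}{\sqrt n}.
\]
\end{theorem}

For bounded $s$, a group penalty combined with the total variation penalty attains $n^{-2/3}+\log(p)/n$ on this design \citep{tanzhang}. In the worst case, then, this form of reweighting cannot replace the group penalty.

\subsection{Removing the penalty}

The penalty was introduced because plain additive isotonic regression, the case $\lambda=0$, can fail when $p>n$. Under positive dependence the failure comes much later.

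\begin{theorem}\label{thm:nopenalty}
Let $X$ have a Gaussian copula with all correlations equal to a fixed $\rho\in(0,1)$. Let $p=\lfloor n^\alpha\rfloor$ for a fixed $\alpha\ge1$, and let $n\to\infty$.

(a) If $\alpha<1/(1-\rho)$, then
\[
R(0,0)=n^{-\gamma+o(1)},\qquad\gamma=\frac{\big(1-\sqrt{\alpha(1-\rho)}\,\big)^2}{\rho},
\]
and every $f^*\in\F$ has $R(0,f^*)\le R(0,0)+2\sqrt{R(0,0)\Var f^*(X)}$.

(b) If $\alpha>1/(1-\rho)$, then with probability tending to one the fit equals $Y_i$ at all but $o(n)$ observations, and $R(0,f^*)\ge1-o(1)$ for every $f^*$.
\end{theorem}

Part (a) gives consistency over all additive isotonic functions of bounded variance, with no sparsity and no tuning. For $\rho=1/2$ it applies up to $p=n^2$, and for $\rho=0.9$ up to $p=n^{10}$. The proof shows that $n^{-\gamma+o(1)}$ is the fraction of observations that are the largest in at least one covariate.

\section{Discussion}

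Oracle inequalities with fast rates do hold for the LISO, but the criterion is different from that for the LASSO. Eigenvalue conditions are not enough. In high dimensions the irrelevant covariates must also be dependent, in the direction of their sign constraints, strongly enough to keep $D_u(S)$ small. When they are, the tuning parameter should be much smaller than LASSO theory suggests. When they are not, a second penalty improves the worst case rate by a power of $n$.

Some gaps remain. The two bounds in Theorem~\ref{thm:main} differ by a factor $L^2$, and require $sL\le cn^{1/3}$. The lower bounds are worst case statements for a nonrandom $\lambda$. They do not cover cross validation, and they do not exclude good performance on smooth components. Except in Theorem~\ref{thm:adaptive}, the loss is measured at the sample points.

\appendix
\section{Appendix: Proofs}

The constants $c,C$ may change from line to line. They depend on $\kappa$ only where \eqref{eq:eigen} is assumed. Define the polyhedron
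\[
\K_\lambda=\Big\{r\in\R^n:\ \sum_ir_i=0,\ \ \ip{r}{I_a}\le\lambda\text{ for all steps }a\Big\}.
\]
On the sample there are at most $np$ distinct nonconstant vectors $I_a$. Each increasing component $f_j$ equals there a constant plus a nonnegative combination of steps in covariate $j$, of total weight at most $\Delta(f_j)$. Hence
\begin{equation}
\ip{r}{f}\le\lambda\Delta(f)\qquad\text{for all }r\in\K_\lambda,\ f\in\F.\label{eq:dual}
\end{equation}
The necessary and sufficient optimality conditions for \eqref{eq:liso} are
\begin{equation}
Y-\fh\in\K_\lambda,\qquad\ip{Y-\fh}{\fh}=\lambda\Delta(\fh).\label{eq:kkt}
\end{equation}
In particular, $Y-\fh$ is the projection of $Y$ on $\K_\lambda$.

We shall use the matrix Chernoff inequality \citep{tropp} in the following form. If $V_1,\ldots,V_n$ are independent copies of $V\in\R^m$, with $|V|^2\le B$ and $\E VV^T\succeq\kappa I$, then
\begin{equation}
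\Prob\Big(\frac1n\sum_iV_iV_i^T\succeq\frac\kappa2I\Big)\ge1-m\exp\Big(-\frac{\kappa n}{8B}\Big).\label{eq:chernoff}
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:upper}}

The plan is to find a point of $\K_\lambda$ close to the noise. The first lemma shows that this is enough.

\begin{lemma}\label{lem:basic}
For all $r\in\K_\lambda$ and $f\in\F$,
\[
\nn{\fh-f^*}^2\le\nn{f-f^*}^2+\nn{\eps-r}^2+2\big(\lambda\Delta(f)-\ip{r}{f}\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dual} and \eqref{eq:kkt}, $\ip{Y-\fh}{f-\fh}\le\lambda\Delta(f)-\ip{r}{\fh}$. Substituting $Y=f^*+\eps$ gives
\[
\ip{\fh-f^*}{\fh-f}\le\ip{\eps-r}{\fh-f}+\lambda\Delta(f)-\ip{r}{f}.
\]
Twice the left side is $\nn{\fh-f^*}^2+\nn{\fh-f}^2-\nn{f-f^*}^2$. Twice the first term on the right is at most $\nn{\eps-r}^2+\nn{\fh-f}^2$.
\end{proof}

The second lemma moves a function from the population to the sample, using only two moments.

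\begin{lemma}\label{lem:sample}
Let $v=v(X)$ satisfy $\E v=0$ and $\E v^2\le D$. There is a vector $\bar v\in\R^n$, depending only on the covariates, with $\sum_i\bar v_i=0$ and $\E\nn{\bar v}^2\le D$, such that with probability at least $1-n^{-2}$,
\[
\sup_a\big|\ip{\bar v}{I_a}-\E\,vI_a\big|\le C\sqrt{DL/n}.
\]
\end{lemma}
\begin{proof}
We may assume $D>0$. Put $\theta=\sqrt{DL/n}$, $M=\sqrt{Dn/L}$ and $\tilde v=vI\{|v|\le M\}$. Then $\E|v-\tilde v|\le D/M=\theta$.

Let $w$ be the positive or the negative part of $\tilde v$. For each $j$, the function $x\mapsto\E\,wI_{(j,x)}$ is continuous, decreasing and at most $\sqrt D$. So there is a grid of $n+1$ points, including $0$ and $1$, between which it changes by at most $\sqrt D/n\le\theta$. By Bernstein's inequality and a union bound, with the stated probability, the sample and population means of $wI_{(j,x)}$ differ by at most $C(\sqrt{DL/n}+ML/n)=2C\theta$ at all grid points of all covariates. Monotonicity in $x$ extends this to every $x$.

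The case $x=0$ shows that the sample mean of $\tilde v$ is at most $C\theta$ in absolute value. Subtract this mean from $(\tilde v(X_i))_i$ to obtain $\bar v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1.} Every nonnegative combination $f$ of irrelevant steps satisfies $J(f)-u\Delta(f)\le\sqrt D\,d_S(f)$. Indeed, if the left side is positive then $f$ is admissible in Definition~\ref{def:D}. Also $\sqrt D\,d_S(f)$ is the maximum of $\E\,vf$ over the weakly compact convex set of functions $v\perp\mathcal H_S$ with $\E v^2\le D$. By the minimax theorem, a single such $v$ satisfies
\[
\E\,vI_a\ge\tau_a-u\qquad\text{for all irrelevant }a.
\]
By orthogonality, $\E v=0$, and $\E\,vI_a=0$ for all steps in $S$. Let $\bar v$ be given by Lemma~\ref{lem:sample}.

\emph{Step 2.} Divide $[0,1]$ into $\lceil u^{-2}\rceil$ equal cells. Let $\Pi$ be the orthogonal projection in $\R^n$ on the span of the constant and the cell indicators of the covariates in $S$. Its rank is at most $1+s/u^2$. Put $e=\eps-\Pi\eps$.

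Given the covariates, $\ip{e}{I_a}$ is centred normal. Its variance is at most $n^{-2}$ times the number of observations on either one side of the step. For a step in $S$, it is also at most $n^{-2}$ times the number of observations in the cell that contains the step.

By Bernstein's inequality on a grid of mesh $1/n$, with probability at least $1-n^{-2}$, every interval of length $l$ in every covariate holds at most $2nl+CL$ observations. Now $nu^2\ge L$ and $\min(x,1-x)\le2\tau_a^2$. A union bound over the steps therefore shows that, with probability at least $1-2n^{-2}$ and for $\mu=C\sqrt{L/n}$,
\begin{equation}
|\ip{e}{I_a}|\le\mu(\tau_a+u)\ \text{ for all }a,\qquad|\ip{e}{I_a}|\le\mu u\ \text{ for }a\text{ in }S.\label{eq:noise}
\end{equation}

\emph{Step 3.} Suppose that \eqref{eq:noise} and the event of Lemma~\ref{lem:sample} both hold, and put $r=e-\mu\bar v$. This vector sums to zero. For irrelevant steps,
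\[
\ip{r}{I_a}\le\mu(\tau_a+u)-\mu(\tau_a-u)+C\mu\sqrt{DL/n}\le\lambda,
\]
by \eqref{eq:lambda}. In the same way $|\ip{r}{I_a}|\le\lambda$ for steps in $S$. Thus $r\in\K_\lambda$, and $-\ip{r}{f}\le\lambda\Delta(f)$ for $f\in\F(S)$. Further,
\[
\nn{\eps-r}^2\le2\nn{\Pi\eps}^2+2\mu^2\nn{\bar v}^2,
\]
and the right side has expectation at most $C(1+s/u^2+LD)/n$.

On the remaining event, of probability at most $3n^{-2}$, take $r=0$. By Cauchy--Schwarz this adds at most $3/n$ to $\E\nn{\eps-r}^2$. Taking expectations in Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

We treat small and large $\lambda$ separately, and then prove the bound for arbitrary estimators. The conditions of the theorem are assumed throughout.

\begin{lemma}\label{lem:small}
There is $c_0>0$ such that, if $n^{-1/6}\le u\le1$ and $\lambda\le c_0u/\sqrt n$, then
\[
R(\lambda,0)\ge\frac{c\min\{D_u(S),nu^2\}}{nL}.
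\]
\end{lemma}
\begin{proof}
\emph{Step 1.} Call a step \emph{central} if $\tau_a\ge u/2$. For a nonnegative combination $f_j=\sum_a\beta_aI_a$ in one covariate, we claim that
\begin{equation}
\sum_{a\text{ central}}\beta_a\tau_a\le C\sqrt{L\Var f_j}.\label{eq:central}
\end{equation}
Let $w(x)=\sign(x-\tfrac12)\,(\min(x,1-x)+u^2)^{-1/2}$. This has mean zero and second moment $2\log(1+1/(2u^2))\le CL$. For a step at $x$, with $l=\min(x,1-x)\ge\tau_a^2$, we have $\E\,wI_a=2(\sqrt{l+u^2}-u)$. This is always nonnegative, and is at least $0.4\,\tau_a$ for a central step. Cauchy--Schwarz applied to $\E\,wf_j$ gives \eqref{eq:central}.

\emph{Step 2.} Put $D=\min\{D_u(S),nu^2\}$ and $m=\lfloor c_1D/L\rfloor$, with $c_1$ a small constant. The sample mean of $\fh$ is that of $\eps$, so $R(\lambda,0)\ge1/n$. We may therefore assume $m\ge1$.

Choose an admissible $f=\sum_a\beta_aI_a$ with $J(f)=1$, $\Delta(f)\le1/u$ and $d_S(f)^2\le2/D$. For $g\in\mathcal H_S$, the two parts of \eqref{eq:eigen} give $\Var(f-g)\ge\kappa^2\Var g$. The triangle inequality then gives
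\[
\Var f\le(1+1/\kappa)^2d_S(f)^2\le C/D.
\]
Let $\phi_a=(I_a-\E I_a)/\tau_a$ and $\pi_a=\beta_a\tau_a$. Then $\pi$ is a probability vector, and $f-\E f=\sum_a\pi_a\phi_a$. The steps that are not central have $\pi$-mass at most $(u/2)\Delta(f)\le1/2$, so the central steps have mass $b\ge1/2$.

We now thin out $f$ by Maurey's sampling argument. Draw $a_1,\ldots,a_m$ independently from $\pi$ conditioned on being central, and put
\[
h=\sum_{i=1}^m\phi_{a_i}+\frac mb\sum_{a\text{ not central}}\pi_a\phi_a .
\]
The average of $h$ over the draws is $(m/b)(f-\E f)$. So the average of $\E h(X)^2$ is at most $4m^2\Var f+m\le Cm$.

Let $q_j$ be the probability that a draw falls in covariate $j$. By \eqref{eq:central} and \eqref{eq:eigen}, $\sum_jq_j^2\le CL\Var f\le CL/D$. For small $c_1$, the expected number of pairs of draws in a common covariate is thus at most $m/8$. By Markov's inequality we can fix an outcome of the draws with $\E h(X)^2\le Cm$, in which some set $A$ of at least $m/2$ of the drawn steps lie in distinct covariates. For any signs $\xi_a$, the function
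\[
h_\xi=h+\sum_{a\in A}\xi_a\phi_a
\]
belongs to $\F$, and $\Delta(h_\xi)\le6m/u$.

\emph{Step 3.} The vector $(\phi_a(X))_{a\in A}$ has squared length at most $4m/u^2$, and second moment matrix at least $\kappa I$. Since $m\le c_1nu^2/L$, \eqref{eq:chernoff} shows that its sample second moment matrix is at least $\kappa I/2$ on an event $G$ of probability at least $1/2$.

Condition on covariates in $G$. After enlarging the probability space, we can write
\[
\big(\sqrt n\,\ip{\eps}{\phi_a}\big)_{a\in A}=\sqrt{\kappa/2}\;g+g',
\]
where $g$ is a standard normal vector and $g'$ is centred and independent of $g$. Put $\xi_a=\sign(g_a)$. These signs are independent, so conditionally,
\[
\E\ip{\eps}{h_\xi}\ge\frac{cm}{\sqrt n},\qquad\E\nn{h_\xi}^2=\nn{h}^2+\sum_{a\in A}\nn{\phi_a}^2.
\]

When $f^*=0$, \eqref{eq:kkt} shows that $\nn{\fh}^2$ is the maximum of $2\ip{\eps}{f}-\nn{f}^2-2\lambda\Delta(f)$ over $f\in\F$. Try $\theta h_\xi$ on $G$, with $\theta>0$, and $0$ elsewhere. This gives
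\[
R(\lambda,0)\ge m\left(\frac{c\,\theta}{\sqrt n}-C\theta^2-\frac{12\lambda\theta}u\right).
\]
If $c_0$ is small and $\theta$ is a small multiple of $n^{-1/2}$, the right side is at least $cm/n$.
\end{proof}

The next lemma bounds the degrees of freedom of the LISO by its risk. It holds for every design.

\begin{lemma}\label{lem:df}
For all $\lambda$ and $f^*$, we have $\E\ip{\eps}{\fh}\le12L\,R(\lambda,f^*)$.
\end{lemma}
\begin{proof}
Condition on the covariates. Let $V$ be the span of the constant and of those $I_a$ with $\ip{Y-\fh}{I_a}=\lambda$, and let $d=\dim V$. By \eqref{eq:kkt}, $\fh\in V$. For almost every $Y$, projection on a polyhedron is locally the projection on the affine hull of one face \citep{tibtaylor}. Hence the Jacobian of $Y\mapsto\fh$ is almost everywhere the projection on $V$, and Stein's identity gives
\[
\E d=n\,\E\ip{\eps}{\fh}=n\,\E\ip{\eps}{\fh-f^*}.
\]

Let $Q$ be the projection on the span of $V$ and $f^*$. For $d=k$ there are at most $(np)^{k-1}$ possible values of $Q$, each of rank at most $k+1$. Therefore
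\[
\E\exp\big(|Q\eps|^2/4-3dL\big)\le\sum_{k\ge1}e^{(k-1)L}\,2^{(k+1)/2}\,e^{-3kL}\le1,
\]
and Jensen's inequality gives $\E|Q\eps|^2\le12L\,\E d$. These relations remain true after averaging over the covariates. By Cauchy--Schwarz,
\[
\E d\le\E\big(|Q\eps|\,|\fh-f^*|\big)\le\sqrt{12L\,\E d\cdot nR(\lambda,f^*)},
\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:large}
Let $n^{-2/3}\le\delta\le1/2$ and $f^*=\sum_{k\in S}(I_{(k,1-\delta)}-\delta)$. If $\lambda\ge c_0\delta$, then $R(\lambda,f^*)\ge cs\delta/L$.
\end{lemma}
\begin{proof}
Write $R=R(\lambda,f^*)$. By \eqref{eq:kkt},
\[
\lambda\Delta(\fh)=\ip{\eps}{\fh}+\ip{f^*-\fh}{\fh}\le\ip{\eps}{\fh}+\ip{f^*-\fh}{f^*}.
\]
By \eqref{eq:eigen}, $\E f^*(X)^2\le s\delta/\kappa$. So Lemma~\ref{lem:df} gives
\begin{equation}
c_0\delta\,\E\Delta(\fh)\le12LR+\sqrt{Rs\delta/\kappa}.\label{eq:tvupper}
\end{equation}

For a bound in the other direction, consider the functional $f\mapsto\sum_{k\in S}\Cov(f_k,I_{(k,1-\delta)})$ on additive functions. By \eqref{eq:eigen} it is well defined, with norm at most $\sqrt{s\delta/\kappa}$ in $L_2$. It therefore equals $f\mapsto\E\,vf$ for some $v$ with $\E v^2\le s\delta/\kappa$. We have $\E v=0$ and $\E\,vI_a\le\delta$ for all $a$, while $\E\,vI_{(k,1-\delta)}\ge\delta/2$ for $k\in S$.

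Apply Lemma~\ref{lem:sample}. Its error $C\sqrt{s\delta L/(\kappa n)}$ is at most $\delta/4$, because $sL\le cn^{1/3}\le cn\delta$. So with probability at least $1/2$,
\[
\tfrac54\delta\,\Delta(\fh)\ge\ip{\bar v}{\fh}\ge\tfrac14s\delta-\nn{\bar v}\nn{\fh-f^*}.
\]
Hence $\tfrac54\delta\,\E\Delta(\fh)\ge s\delta/8-\sqrt{Rs\delta/\kappa}$. With \eqref{eq:tvupper} this gives $s\delta\le C(LR+\sqrt{Rs\delta})$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:minimax}
Every estimator has worst case risk at least $csn^{-2/3}$ over $\F_1(S)$.
\end{lemma}
\begin{proof}
We use Assouad's method. Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal cells. Let $h_l$ be $-1$ and $1$ on the two halves of cell $l$, and zero elsewhere. For independent random signs $\omega_{kl}$, the components
\[
f^*_k(x)=\frac{\lfloor2mx\rfloor}{4m}+\frac1{8m}\sum_{l=1}^m\omega_{kl}h_l(x),\qquad k\in S,
\]
define a member of $\F_1(S)$. Changing one sign changes the law of the data by a Kullback--Leibler divergence of $n/(32m^3)\le1/32$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $7/16$.

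The vector of the $sm$ functions $\sqrt m\,h_l(X^{(k)})$ has squared length $sm$, and second moment matrix at least $\kappa I$. By \eqref{eq:chernoff}, the sample version is at least $\kappa I/2$ with probability at least $3/4$. Given an estimate, subtract the known staircases, project on the span of these functions, and guess each $\omega_{kl}$ by the sign of its coefficient. On the event above, the loss is at least $\kappa/(128m^3)$ times the number of wrong guesses. The average risk is thus at least $(3/16)\,sm\,\kappa/(128m^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take $u\in[n^{-1/6},1]$ with $D=D_u(S)$ finite. Apply Theorem~\ref{thm:upper} with equality in \eqref{eq:lambda} and $f=f^*$. Since $\Delta(f^*)\le s$ and $s\sqrt D\le s^2+D$,
\begin{equation}
R^*(S)\le C\left(su\sqrt{\frac Ln}+\frac{Ls^2}n+\frac s{nu^2}+\frac{LD}n\right).\label{eq:tuned}
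\end{equation}
Both $s^2/n$ and $s/(nu^2)$ are at most $su/\sqrt n$. This proves $R^*(S)\le CL\Psi$.

For the lower bound, put $u=\Psi\sqrt n/(2s)$, so that $u\le1/2$. If $u<n^{-1/6}$, then $\Psi<2sn^{-2/3}$ and Lemma~\ref{lem:minimax} is enough.

Otherwise, the definition of $\Psi$ gives $\Psi\le\Psi/2+D_u(S)/n$, that is, $D_u(S)\ge n\Psi/2$. Also $nu^2\ge su\sqrt n=n\Psi/2$, because $u\sqrt n\ge n^{1/3}\ge s$. If $\lambda\le c_0u/\sqrt n$, Lemma~\ref{lem:small} gives a risk of at least $c\Psi/L$. For larger $\lambda$, Lemma~\ref{lem:large} with $\delta=u/\sqrt n$ gives the same.
\end{proof}

\subsection*{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $n^{-1/6}\le u\le1/2$. The function $\sum_{j\notin S}I_{(j,1/2)}$ shows that $D_u(S)\ge\kappa(p-s)$. Conversely, the central steps of an admissible $f$ carry at least half of $J(f)$. So \eqref{eq:central} and \eqref{eq:eigen} give
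\[
J(f)\le C\sqrt L\sum_j\sqrt{\Var f_j}\le C\sqrt{Lp}\;d_S(f),
\]
and $D_u(S)\le CLp$. Insert both bounds in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pos}]
For admissible $f$, Cauchy--Schwarz and \eqref{eq:pos} give
\[
J(f)^2\le\Delta(f)\sum_a\beta_a\tau_a^2\le\frac{J(f)}u\cdot\frac{d_S(f)}{\sqrt\nu}.
\]
Hence $D_u(S)\le1/(\nu u^2)$. The bound \eqref{eq:tuned} used only Theorem~\ref{thm:upper}, so it holds with $D=1/(\nu u^2)$ for every $u\ge\sqrt{L/n}$. Take $u=(1+1/(s\nu))^{1/3}(L/n)^{1/6}$, and note that $Ls^2/n\le s(L/n)^{2/3}$.

For a Gaussian copula with $\nu>0$, let $\pi$ attain the minimum. Let $T$ be $1/\nu$ times the residual of $\sum_j\pi_jZ_j$ after regression on $Z_S$. Then $T$ is centred, independent of $Z_S$, and has variance $1/\nu$. Optimality of $\pi$ gives $\Cov(T,Z_j)\ge1$ for all $j\notin S$. For an irrelevant step at $x=\Phi(z)$,
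\[
\E\,TI_a=\Cov(T,Z_j)\,\Phi'(z)\ge\Phi(z)(1-\Phi(z))=\tau_a^2.
\]
So $\sum_a\beta_a\tau_a^2\le\E\,T(f-g)$ for every $g\in\mathcal H_S$, and Cauchy--Schwarz gives \eqref{eq:pos}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equi}]
Condition \eqref{eq:eigen} holds with $\kappa=1/(2s)$. For $\rho>0$, \eqref{eq:factor} gives $1/\nu\le1/\rho+2s$. The upper bound follows from Corollary~\ref{cor:pos} and the slow rate.

If $\rho\ge1/\log n$, the lower bound follows from Lemma~\ref{lem:minimax}. Otherwise let $n^{-1/6}\le u\le1/2$, and choose $x=\Phi(z)\ge1/2$ with $x(1-x)=u^2$. Then $z^2\le\log n$ and $e^{-z^2/2}\le C(1+z)u^2$. For $j\ne k$,
\[
\Cov(I_{(j,x)},I_{(k,x)})=\int_0^\rho\frac{e^{-z^2/(1+y)}}{2\pi\sqrt{1-y^2}}\,dy\le C\rho\,u^4\log n .
\]
The function $\sum_{j\notin S}I_{(j,x)}$ is admissible, so $1/D_u(S)\le1/(p-s)+C\rho u^2\log n$. Minimising over $u$ gives $\Psi\ge c\min\{n^{-1/2},(\rho n^2\log n)^{-1/3}\}$.
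\end{proof}

\subsection*{Proof of Theorem~\ref{thm:adaptive}}

We first show that a covariate which orders the residuals at random has a fair chance of not being selected. The rotation used below is the classical device behind the cycle lemma.

\begin{lemma}\label{lem:bridge}
There is a universal $c_2>0$ such that, if $\sum_ir_i=0$ and the $U_i$ are independent uniform variables, then
\[
\Prob\Big(\sup_x\sum_ir_iI\{U_i>x\}\le|r|/8\Big)\ge c_2.
\]
\end{lemma}
\begin{proof}
Take $|r|=1$, and regard $M(x)=\sum_ir_iI\{U_i>x\}$ as a function on the circle $\R/\mathbb Z$. Subtracting $y$ from all the $U_i$ preserves their law, and replaces $M$ by $M(y+\cdot)-M(y)$. On averaging over $y$, we see that the probability in question is the expected length of the set
\[
B=\{y:M(y)\ge\sup M-1/8\}.
\]

Call $i$ \emph{heavy} if $|r_i|>\eta$, and \emph{light} otherwise. There are at most $\eta^{-2}$ heavy indices. So for an integer $N$, their $U_i$ are more than $2/N$ apart with probability at least $1-2\eta^{-4}/N$. The light entries have a sum of absolute value at most $1/\eta$, since the heavy ones do.

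Cut the circle into $N$ equal arcs. For one of these, $A$, let $T$ be the supremum of $|\sum_{i\text{ light}}r_i(I\{U_i\in A'\}-|A'|)|$ over its initial subarcs $A'$. Symmetrisation, followed by the inequalities of Doob and Khintchine, gives
\[
\E T^4\le C\,\E\Big(\sum_{i\text{ light}}r_i^2I\{U_i\in A\}\Big)^2\le C\Big(\frac1{N^2}+\frac{\eta^2}N\Big).
\]
Thus $T\le1/100$ on all $N$ arcs with probability at least $1-C(1/N+\eta^2)$. Any arc of length at most $1/N$ is a signed combination of at most three initial subarcs. The light entries in it then have a sum of absolute value at most $3/100+1/(\eta N)$.

Choose $\eta$ small and then $N$ large, so that this is below $1/8$ and the two events hold together with probability at least $1/2$. Take a maximiser of $M$ different from all the $U_i$. On these events, one of the two adjacent arcs of length $1/N$ has no heavy point, and so lies in $B$. We may take $c_2=1/(2N)$.
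\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $\delta=c'/\sqrt n$, and fix $k\in S$. Let $\mathcal G$ be generated by $Y$ and the covariates other than the $k$th. Let $r$ be the residual of the LISO fitted without covariate $k$, which is $\mathcal G$-measurable. Suppose that
\begin{equation}
\sup_x\sum_ir_iI\{X_i^{(k)}>x\}<n\lambda.\label{eq:drop}
\end{equation}
Then $r$ is also the residual of the full problem, and the equality in \eqref{eq:kkt} forces $\Delta(\fh_k)=0$ in every solution. Condition \eqref{eq:drop} is trivial for $r=0$, so assume $r\ne0$.

For any fixed $w\in\R^n$ and a vector $\xi$ of independent signs, the Paley--Zygmund inequality gives $\Prob(\sum_iw_i\xi_i\ge|w|/2)\ge3/32$. The irrelevant covariates supply $p-s\ge Cn$ independent sign vectors $(\sign(X_i^{(j)}-\tfrac12))_i$. Half-spaces in $\R^n$ have VC dimension $n+1$, so the expected largest difference between their frequencies and probabilities is $O(\sqrt{n/(p-s)})$. Hence, with probability at least $3/4$, for every $w$ one of these vectors has $\sum_iw_i\xi_i\ge|w|/2$. Take $w=r$. Since $r$ sums to zero and satisfies the constraint for the step $(j,1/2)$, we obtain
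\begin{equation}
n\lambda\ge|r|/4.\label{eq:saturate}
\end{equation}

Given $\mathcal G$, the $X_i^{(k)}$ are independent. The density of the $i$th is proportional to $1$ on $[0,1-\delta]$ and to $\ell_i$ on $(1-\delta,1]$, where
\[
\ell_i=\exp\big(\eps_i+I\{X_i^{(k)}>1-\delta\}-\tfrac12\big)
\]
is $\mathcal G$-measurable. We can therefore couple them with variables $U_i$, independent and uniform given $\mathcal G$, so that $\Prob(X_i^{(k)}\ne U_i\mid\mathcal G)\le\delta(1+\ell_i)$. With probability at least $3/4$, we have $\sum_i(1+\ell_i)^2\le Cn$. Cauchy--Schwarz then gives
\[
\E\Big(\sum_i|r_i|\,I\{X_i^{(k)}\ne U_i\}\,\Big|\,\mathcal G\Big)\le Cc'|r|.
\]
For small $c'$, this sum exceeds $|r|/16$ with conditional probability at most $c_2/2$. By Lemma~\ref{lem:bridge}, the left side of \eqref{eq:drop} is then at most $3|r|/16$ with conditional probability at least $c_2/2$. The two events of probability $3/4$ belong to $\mathcal G$. In view of \eqref{eq:saturate}, \eqref{eq:drop} has probability at least $c_2/4$.

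Finally, the covariates are independent. So a function that ignores $m$ of the relevant covariates has mean squared error at least $m\delta(1-\delta)$. Take expectations.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:nopenalty}}

Write $X_i^{(j)}=\Phi(Z_{ij})$ and $Z_{ij}=\sqrt\rho\,W_i+\sqrt{1-\rho}\,G_{ij}$, with all $W_i$ and $G_{ij}$ independent standard normal. Let $\bar\Phi=1-\Phi$, and put
\[
\ell=\sqrt{2\log n},\qquad z_0=\frac{1-\sqrt{\alpha(1-\rho)}}{\sqrt\rho}.
\]
Then $z_0\le\sqrt\rho$. In case (a), $z_0>0$ and $\gamma=z_0^2$, while in case (b), $z_0<0$. Constants may now depend on $\rho$ and $\alpha$. For $\lambda=0$, the fit is the projection of $Y$ on the cone of sample vectors of $\F$.

\begin{proof}[Proof of the lower bounds]
Since $n\bar\Phi(\ell)\to0$, we have $\Prob(\max_iZ_{i1}\le\ell\mid W_1,\ldots,W_n)\ge1/2$ with probability tending to one. Condition on such $W_i$, and fix $z\in(z_0,1)$. An observation with $W_i\ge z\ell$ is the largest in a given covariate with probability at least
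\[
\frac12\,\bar\Phi\left(\frac{(1-\sqrt\rho\,z)\ell}{\sqrt{1-\rho}}\right)\ge n^{-\alpha+\theta},
\]
for some $\theta>0$ and all large $n$. The covariates are conditionally independent. So with probability tending to one, every such observation is the largest in some covariate. Its coordinate vector then lies in the cone.

In case (a) there are $n^{1-z^2+o(1)}$ such observations. Projecting $\eps$ on the subcone that they generate gives $R(0,0)\ge n^{-z^2+o(1)}$. Let $z$ decrease to $z_0$.

In case (b), take $z<0$. By symmetry, every observation with $|W_i|\le|z|\ell$ is both the largest in one covariate and the smallest in another. The cone then contains both signs of its coordinate vector, so its residual is zero and its error is $\eps_i$. These are all but $o(n)$ of the observations, and they are determined independently of $\eps$. This proves (b).
\end{proof}

\begin{proof}[Proof of the upper bounds]
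Fix a small $\eta>0$ with $1-\eta>\alpha(1-\rho)$. Put $t=n^{\eta-1}$, and define $y_t$ by $\bar\Phi(y_t)=t$, so that $y_t\sim\ell\sqrt{1-\eta}$. For a step at $x$, write $l_a=\min(x,1-x)$. We construct a point of $\K_0$ close to $\eps$.

\emph{Step 1.} Let $E_+$ be the set of observations with some covariate above $1-t$. Let $E_-$ be the set with some covariate at most $t$, and let $E=E_+\cup E_-$. Put $z=(\sqrt{1-\eta}-\sqrt{\alpha(1-\rho)})/\sqrt\rho$, so that $0<z\le\sqrt{\rho(1-\eta)}$.

On the convex set $\{w\le z,\ y\ge\sqrt{1-\eta}\}$, the quadratic form $w^2+(y-\sqrt\rho\,w)^2/(1-\rho)$ is smallest at the corner, where it equals $z^2+\alpha$. Therefore
\begin{equation}
\Prob(i\in E_+)\le\bar\Phi(z\ell)+p\,\Prob(W_i\le z\ell,\ Z_{i1}>y_t)\le n^{-z^2+o(1)},\label{eq:extreme}
\end{equation}
and the same holds for $E_-$.

Let $e$ be the orthogonal projection of $\eps$ on the vectors that vanish on $E$ and sum to zero. Then $\ip{e}{I_a}=0$ if $l_a\le t$. As in \eqref{eq:noise}, with probability at least $1-2n^{-2}$, we have $|\ip{e}{I_a}|\le C\sqrt{l_aL/n}$ for all other steps.

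\emph{Step 2.} Define
\[
\psi(w)=\exp\big(\min\{w^2/\rho,\ y_t^2\}/4\big).
\]
Then $1\le\psi\le t^{-1/2}$, and $\E\psi(W_1)^2\le C(1+y_t)e^{(1-\rho)y_t^2/2}\le n^{1-\rho+o(1)}$. Put
\[
v^+_i=\psi(W_i)I\{W_i>0,\ i\notin E_-\},\qquad v^-_i=\psi(W_i)I\{W_i<0,\ i\notin E_+\}.
\]
Let $v=v^+-bv^-$, with $b$ chosen so that $v$ sums to zero. We claim that for large $n$, with probability at least $1-n^{-2}$, we have $b=1+o(1)$ and
\begin{equation}
\ip{v}{I_a}\ge0\ \text{ if }l_a\le t,\qquad\ip{v}{I_a}\ge cL^{-1/4}\sqrt{l_a}\ \text{ if }l_a>t.\label{eq:cert}
\end{equation}
By symmetry, consider only steps at $x=\Phi(y)$ with $y\ge0$. If $l_a\le t$, the step is supported in $E_+$, where $v^-$ vanishes. This gives the first part.

For $0\le y<y_t$, let
\[
A_\pm=\E\big(\psi(W_1)I\{\pm W_1>0\}I_a(X_1)\big)=\int_0^\infty\psi(w)\,\bar\Phi\left(\frac{y\mp\sqrt\rho\,w}{\sqrt{1-\rho}}\right)d\Phi(w).
\]
We need three facts about these numbers.

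First, given $Z_{1j}>y$, the event $W_1>\sqrt\rho\,y$ has probability at least $1/2$. Since $l_a\ge ce^{-y^2/2}/(1+y)$, this gives
\[
A_+\ge\tfrac12l_ae^{y^2/4}\ge cL^{-1/4}\sqrt{l_a}.
\]

Second, $A_-\le(1-c)A_+$. Indeed, the ratio of the integrand of $A_-$ to that of $A_+$ is at most one. By log-concavity of $\bar\Phi$ it is largest at $y=0$, and so it is at most $1-c$ for $w\ge1$. The range $w\ge1$ carries a fixed fraction of $A_+$, because the integrand increases with $w$.

Third, $\E\,v_1^+I_a(X_1)=(1-o(1))A_+$, uniformly in $a$. Indeed, given $W_1=w>0$ and $Z_{1j}>y$, the probability that $1\in E_-$ is at most $p\,\bar\Phi(y_t/\sqrt{1-\rho})$. This tends to zero by the choice of $\eta$.

The variables $v_i^\pm I_a(X_i)$ are independent over $i$. They lie in $[0,t^{-1/2}]$ and have mean at most $A_+$, and $nA_+\sqrt t\ge n^{\eta-o(1)}$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in each covariate, and use monotonicity in $x$ between grid points. Outside an event of superpolynomially small probability, all the sample means are within $o(A_+)$ of their expectations. The same inequality gives $b=1+o(1)$, since $\E v_1^+=\E v_1^-\ge c$. Thus $\ip{v}{I_a}\ge cA_+$, which proves \eqref{eq:cert}.

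\emph{Step 3.} On the events of Steps 1 and 2, the vector $r=e-CL^{3/4}n^{-1/2}v$ lies in $\K_0$. Elsewhere take $r=0$. Lemma~\ref{lem:basic} with $f=f^*=0$, together with \eqref{eq:extreme}, gives
\[
R(0,0)\le\frac Cn\Big(1+\E|E|+L^{3/2}\,\E\psi(W_1)^2\Big)\le n^{-z^2+o(1)}+n^{-\rho+o(1)}.
\]
Here $z^2\le\rho$, and $z^2\to\gamma$ as $\eta\to0$. This proves the formula for $R(0,0)$.

For general $f^*\in\F$, let $g$ be the projection of $\eps$ on the cone. Then $r=\eps-g\in\K_0$ and $\E\nn{g}^2=R(0,0)$. Since $r$ sums to zero, Lemma~\ref{lem:basic} with $f=f^*$ gives
\[
\nn{\fh-f^*}^2\le\nn{g}^2+2\ip{g-\eps}{f^*-\E f^*(X)}.
\]
Take expectations and apply Cauchy--Schwarz.
\end{proof}

\end{document}
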